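# An inertial hybrid algorithm of optimal order for $k$-strict pseudo-contractive mappings with a fixed point in a given convex set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $C$ be any nonempty bounded closed convex subset of a real Hilbert space $H$. We ask how small a deterministic method can make $\|x-Tx\|$ with $n$ evaluations of a $k$-strict pseudo-contractive mapping $T:H\to H$ that has a fixed point in $C$. We prove that the best polynomial order of decay is exactly $\beta(C)+\frac12$, where $\beta(C)\in[\frac12,\infty]$ is the order of the sequential fat-shattering widths of $C$. It is attained by a hybrid (cutting) stage followed by an inertial stage. For quasi-nonexpansive mappings, and for Lipschitz convex minimization over $C$, the best order is $\beta(C)$. If the entropy numbers of $C$ have order $\alpha>\frac12$, the optimal order for $T$ is $1+\alpha$. The methods know $C$ and $k$, and only evaluations of $T$ are counted. The results determine exponents, not constants or logarithmic factors.

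*Key words and phrases.* $k$-strict pseudo-contractive mapping, inertial hybrid algorithm, optimal rate, sequential fat-shattering dimension, strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space with closed unit ball $B$, and $C\subset H$ is nonempty, bounded, closed and convex. Following Browder and Petryshyn [5], we call $T$ a *$k$-strict pseudo-contractive mapping*, where $k<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\tag{1.1}$$

for all $x,y$ in its domain. The case $k=0$ gives the nonexpansive mappings. We call $T$ *quasi-nonexpansive* if $\mathrm{Fix}(T)\ne\emptyset$ and (1.1) holds with $k=0$ whenever $y\in\mathrm{Fix}(T)$.

Two devices are commonly added to Mann's algorithm [18]. The first is the hybrid projection, used in 2003 by Nakajo and Takahashi [22] and extended in 2007 to $k$-strict pseudo-contractions by Marino and Xu [19]. The second is inertia, which Dong et al. [9] combined with the hybrid projection in 2018. Later, Baiya and Ungchittrakool [1] studied, for $k$-strict pseudo-contractions, a scheme of the form

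$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}$$

Here the half-space $C_n$ comes from (1.1) with $x=w_n$ and $y$ a fixed point, and $Q_n$ summarizes the earlier cuts. Their experiments show large savings, but no rate is given. This raises two questions. How fast can cuts and inertia be together? How much of the speed is due to each?

Rates are known for balls. In 1999, Huang, Khachiyan and Sikorski [13] used cuts to reach residual $\varepsilon$ with $O(d\log(1/\varepsilon))$ evaluations in dimension $d$. In 2021, Lieder [15] and Kim [14] obtained the residual bound $2\,\mathrm{dist}(x_0,\mathrm{Fix}(T))/(n+1)$ for nonexpansive $T$, using Halpern's iteration [12] and its inertial form. Park and Ryu [25] proved this bound optimal in high dimension.

For convex minimization, it was found in 2026 that the shape of the feasible set can be exploited even in high dimension. Bullins et al. [6] bounded the error of Lipschitz convex minimization from above by the sequential fat-shattering dimension. For $\ell_p$ balls and several other sets, they showed that this matches, up to logarithms, a lower bound given by the ordinary fat-shattering dimension. Loginov et al. [16] used deep cuts at Steiner points for convex problems and for the gap function of monotone variational inequalities.

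We answer the two questions, at the level of exponents, for every set $C$. A *method with $n$ evaluations* chooses $w_1,\dots,w_n\in H$ and an output $w_{n+1}\in H$. Each point is a deterministic function of the values of $T$ at the earlier points, and the method may use $C$, $k$ and $n$. Put

$$\mathcal E_n(C,k)=\inf_{\text{methods}}\ \sup_T\ \|w_{n+1}-Tw_{n+1}\|,$$

where $T:H\to H$ ranges over the $k$-strict pseudo-contractions with a fixed point in $C$.

Let $\mathcal Q_n(C)$ be the same quantity for quasi-nonexpansive mappings, which need not be continuous. Let $\mathcal M_n(C)$ be the minimax value of $f(w_{n+1})-\min_Cf$ over convex $1$-Lipschitz functions $f:H\to\mathbb R$. There an evaluation returns $f(w)$ and $\partial f(w)$, and the output must lie in $C$.

A *tree of depth $m$* consists of unit vectors $e_t$ and real numbers $b_t$, $1\le t\le m$, which are functions of signs $\tau_1,\dots,\tau_{t-1}$. As in [27], a set $K$ *$\gamma$-shatters* the tree if for every $\tau\in\{-1,1\}^m$ there is $z_\tau\in K$ with

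$$\tau_t(\langle e_t,z_\tau\rangle-b_t)\ge\gamma\qquad(1\le t\le m).\tag{1.2}$$

The *sequential fat-shattering width* $s_m(C)$ is the supremum of the $\gamma\ge0$ for which $C$ $\gamma$-shatters some tree of depth $m$. For a bounded nonnegative sequence write

$$\operatorname{ord}(a_n)=\sup\{b:a_n=O(n^{-b})\},\qquad\text{and put}\qquad\beta(C)=\operatorname{ord}(s_m(C)).$$

Our main result, Theorem 4.3, is that for every $C$ and every $k<1$,

$$\operatorname{ord}\mathcal E_n(C,k)=\beta(C)+\tfrac12,\qquad \operatorname{ord}\mathcal Q_n(C)=\operatorname{ord}\mathcal M_n(C)=\beta(C).\tag{1.3}$$

Thus the information that produces the hybrid cuts supports the order $\beta(C)$ and no more. The full inequality (1.1) is worth exactly a further $\frac12$, and a stage of inertial steps collects it. The order $1$ for an infinite-dimensional ball is the case $\beta(C)=\frac12$.

The proof has three parts. First, any cutting procedure can be converted into a fixed point method, with a gain of $\sqrt n$ (Theorem 3.2). The weights in this conversion are accuracy certificates in the sense of [23]. Second, we construct cutting procedures of the right order. For $\beta(C)\le1$ we follow the minimax idea of [6] and the symmetrization of [27]. For $\beta(C)>1$ we use centroids of log-concave measures and a theorem of Milman and Pisier [21]. Third, we turn any shattered tree into a hard nonexpansive mapping (Theorem 4.2). This construction is modelled on those of [24, 25].

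## 2. PRELIMINARIES

All the quantities above are invariant under translations and homogeneous under dilations. **We therefore assume $0\in C\subset B$**, unless $C$ is given explicitly. We use the following notation.

1. $d(K,\gamma)$ is the largest depth of a tree that a nonempty set $K$ $\gamma$-shatters.
2. $\mathcal N(K,\delta)$ is the least number of balls of radius $\delta$ that cover $K$.
3. For a compact convex set $K$ in a finite-dimensional subspace $E$, with $g$ a standard Gaussian vector in $E$,
$$w(K)=\mathbb E\sup_{z\in K}\langle g,z\rangle,\qquad W(K)=(2\pi)^{-\dim E/2}\int_E\exp\big(-\tfrac12\mathrm{dist}(x,K)^2\big)\,dx.$$
Neither number depends on $E$.
4. $V_i(K)$ is the supremum of $\mathrm{vol}_i(P_FK)^{1/i}$ over subspaces $F$ of dimension $i$.
5. The symbol $\lesssim$ hides constants that do not depend on $n,m,j$ or $k$.

The first lemma follows by expanding squares. The second follows by separating the image of $D$ from the open positive orthant.

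**Lemma 2.1.** *(1) A mapping $T:H\to H$ satisfies (1.1) if and only if $S=kI+(1-k)T$ is nonexpansive. Since $I-S=(1-k)(I-T)$, we have $(1-k)\mathcal E_n(C,k)=\mathcal E_n(C,0)$.*

*(2) If $S$ is nonexpansive, $r=I-S$ and $y=(I+S)/2$, then $\langle r(x)-r(x'),y(x)-y(x')\rangle\ge0$. Equivalently, $\langle r(x)-r(x'),x-x'\rangle\ge\frac12\|r(x)-r(x')\|^2$.*

**Lemma 2.2.** *If finitely many affine functions are never all positive at the same point of a convex set $D$, then some convex combination of them is nonpositive on $D$.*

**Lemma 2.3** (cf. [8, 15])**.** *Let $U:H\to H$ be nonexpansive, let $(j+2)v_{j+1}=v_0+(j+1)Uv_j$, and put $p_j=v_j-Uv_j$. Then $\frac j2\|p_j\|^2\le\langle p_j,v_0-v_j\rangle$ for all $j\ge0$.*

*Proof.* Put $a_j=v_0-v_j$ and $\Delta_j=\langle p_j,a_j\rangle-\frac j2\|p_j\|^2$. The recursion gives

$$v_{j+1}-v_j=\frac{a_{j+1}}{j+1}-p_j=\frac{a_j}{j+2}-\frac{j+1}{j+2}\,p_j.$$

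In the inequality $\langle p_{j+1}-p_j,v_{j+1}-v_j\rangle\ge\frac12\|p_{j+1}-p_j\|^2$, pair the first expression with $p_{j+1}$ and the second with $p_j$. The result is $\Delta_{j+1}/(j+1)\ge\Delta_j/(j+2)$. Since $\Delta_0=0$, the lemma follows. □

The next lemma is the classical perceptron bound.

**Lemma 2.4.** *Fix a tree, a point $y$ and $\gamma>0$. There is a rule for guessing each $\tau_t$ from the earlier signs that makes at most $\|z_\tau-y\|^2/\gamma^2$ mistakes whenever (1.2) holds. In particular, $d(\rho B,\gamma)\le\rho^2/\gamma^2$ and $s_m(C)\le m^{-1/2}$.*

*Proof.* Guess $+1$ if $\langle e_t,y\rangle\ge b_t$, and $-1$ otherwise. After a mistake, replace $y$ by $y+\gamma\tau_te_t$. At a mistake we have $\tau_t\langle e_t,z_\tau-y\rangle\ge\gamma$, so $\|z_\tau-y\|^2$ drops by at least $\gamma^2$. For the last assertions, start at $y=0$ and take the $\tau$ on which every guess is wrong. □

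A *predictor* assigns a real number to each finite sequence of unit vectors.

**Lemma 2.5** (cf. [2, 27])**.** *Let $\emptyset\ne K\subset RB$, $a>0$ and $N\ge1$. There is a family of at most $(1+N(2R/a+2))^{d(K,a)}$ predictors with the following property. For all $z\in K$ and all unit vectors $e_1,\dots,e_N$, one member of the family, given $e_1,\dots,e_t$, returns $\langle e_t,z\rangle$ with error at most $3a$ for every $t\le N$.*

*Proof.* Keep a set $K'\ni z$, initially $K$. Given $e$, put $K'_i=\{x\in K':ia\le\langle e,x\rangle<(i+1)a\}$. Choose $i$ so that $K_i'$ is nonempty and $d(K'_i,a)$ is largest, and predict $ia$.

Let $z\in K'_l$. If $|l-i|\le2$, the error is at most $3a$ and we keep $K'$. Otherwise $d(K'_l,a)<d(K',a)$, because two trees of depth $d(K',a)$ for $K_i'$ and $K_l'$ could be joined under a new root. In this case we correct the prediction to $la$ and replace $K'$ by $K'_l$.

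There are at most $d(K,a)$ corrections. The list of their times and indices $l$ determines all predictions without knowledge of $z$. Take one predictor for each list, returning $0$ if its set $K'$ becomes empty. □

**Lemma 2.6.** *The following hold in finite dimensions.*

*(1) ([17]) Under a log-concave probability density, every closed half-space that contains the centroid has probability at least $1/\mathrm e$.*

*(2) ([3]) A log-concave probability density $f$ on $\mathbb R$ has differential entropy at most $1-\log\|f\|_\infty$.*

*(3) ([29], [26]) $W(K)\le\exp w(K)$, and $\delta^2\log\mathcal N(K,\delta)\le\kappa\,w(K)^2$ with an absolute constant $\kappa$.*

*(4) ([28]) $V_i(K-K)\le4V_i(K)$ for convex $K$.*

*(5) ([21], in the form of [20, Theorem 4.1 and (2.8)]) There are absolute constants $\kappa,\kappa'>0$ such that, for every origin-symmetric convex body $L$ in $E$ and every $j<\dim E$, some subspace $F\subset E$ of codimension $j$ satisfies*
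$$w(P_FL)\le\kappa\sum_{\kappa'j<i\le\dim E}V_i(L)\log(1+i).$$

**Lemma 2.7.** *Suppose that $s_m(C)\le Am^{-\beta}$ for all $m$, where $\beta>1$. For every $\delta>0$ and $j\ge2$ there are orthogonal finite-dimensional subspaces $G,F$ such that*

$$\dim G\le j,\qquad C\subset(B\cap G)+P_FC+\delta B,\qquad w(P_FC)\lesssim j^{1-\beta}\log j.$$

*The implied constant depends only on $A$ and $\beta$.*

*Proof.* We first show that $V_i(C)\le50s_i(C)$. Let $Q\subset\mathbb R^i$ be a convex body with $\mathrm{vol}\,Q>(6\mathrm e\gamma)^i$. The entropy $\log\mathrm{vol}\,Q$ of the uniform distribution on $Q$ is at most the sum of the entropies of its marginals, which are log-concave. By Lemma 2.6 (2), some coordinate $x_l$ has density at most $1/(6\gamma)$.

If $b$ is the median of $x_l$, then each of the convex bodies $Q\cap\{x_l\ge b+\gamma\}$ and $Q\cap\{x_l\le b-\gamma\}$ has at least a third of the volume of $Q$. Since $50/3>6\mathrm e$, a body of volume greater than $(50\gamma)^i$ can be split in this way to depth $i$. Applying this to the projections of $C$ proves the claim.

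Next, $C\subset E+\delta B$ for some finite-dimensional subspace $E$. Otherwise we could choose points $z_1,z_2,\dots$ of $C$, each at distance more than $\delta$ from the span of its predecessors. The simplex with vertices $0,z_1,\dots,z_i$ would give $V_i(C)\ge\delta/i$ for all $i$, contrary to $\beta>1$.

We may assume that $P_EC$ spans $E$. If $\dim E\le j$, take $G=E$ and $F=\{0\}$. Otherwise apply Lemma 2.6 (5) to $L=P_EC-P_EC$, for which $V_i(L)\le200Ai^{-\beta}$, and let $G$ be the orthogonal complement of $F$ in $E$. □

## 3. AN INERTIAL HYBRID ALGORITHM FOR $k$-STRICT PSEUDO-CONTRACTIVE MAPPINGS

In this section we describe the algorithm, estimate its residual, and construct the cutting rules that it needs.

**Definition 3.1.** An *$(n,\gamma)$-cutting rule* for a set $D$ chooses centers $c_t\in H$ as functions of unit vectors $e_1,\dots,e_{t-1}$. Whatever unit vectors are supplied, no $z\in D$ may satisfy

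$$\langle e_t,c_t-z\rangle\ge\gamma\qquad\text{for all }t\le n.\tag{3.1}$$

**Algorithm (Inertial hybrid algorithm).** Let $\rho,\gamma>0$, $D=C+\rho B$ and $S=kI+(1-k)T$. Fix an $(n,\gamma)$-cutting rule for $D$.

*Hybrid stage.* For $t=1,\dots,n$, let $c_t$ be the center given by the rule, and compute

$$\begin{cases}w_t=P_Dc_t,\quad r_t=w_t-Sw_t,\quad y_t=w_t-\frac12r_t,\\ e_t=(c_t-w_t)/\|c_t-w_t\|&\text{if }\|c_t-w_t\|\ge\gamma,\\ e_t=r_t/\|r_t\|&\text{otherwise.}\end{cases}\tag{3.2}$$

If some $r_t=0$, stop and output $w_t$. Otherwise choose $\lambda_t\ge0$ with sum $1$ such that

$$\sum_t\lambda_t\langle r_t,y_t-z\rangle\le2\gamma^2\qquad\text{for all }z\in D.\tag{3.3}$$

Put $\bar w=\sum_t\lambda_tw_t$ and $\bar r=\sum_t\lambda_tr_t$.

*Inertial stage.* For $j=0,\dots,n-1$ compute

$$\begin{cases}v_{-1}=v_0=\bar w,\\ v_{j+1}=v_j+\dfrac1{j+2}(Sv_j-v_j+\bar r)+\dfrac j{j+2}(Sv_j-Sv_{j-1}),\end{cases}\tag{3.4}$$

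and output $v_n$.

**Theorem 3.2.** *Let $T:H\to H$ be a $k$-strict pseudo-contractive mapping with a fixed point in $C$. Then the algorithm is well defined and uses at most $2n$ evaluations. Its output $x$ satisfies*

$$(1-k)\|x-Tx\|\le\frac{4\gamma^2}{\rho}+\frac{2\gamma}{\sqrt n}.$$

*Proof.* We may assume that no $r_t$ vanishes. We first show that the weights exist. Suppose that some $z\in D$ satisfies $\langle r_t,y_t-z\rangle>2\gamma^2$ for all $t$. Then

$$\langle r_t,w_t-z\rangle>2\gamma^2+\tfrac12\|r_t\|^2\ge2\gamma\|r_t\|.$$

In the second case of (3.2), this gives $\langle e_t,c_t-z\rangle\ge2\gamma-\gamma$. In the first case, the projection inequality gives $\langle e_t,c_t-z\rangle\ge\|c_t-w_t\|\ge\gamma$. So $z$ satisfies (3.1), which is impossible. Lemma 2.2 now provides (3.3).

Let $q\in C$ be a fixed point. By Lemma 2.1 (2), $\langle r_t,y_t-q\rangle\ge0$. Taking $z\in q+\rho B$ in (3.3), we get

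$$\|\bar r\|\le2\gamma^2/\rho.\tag{3.5}$$

Put $\bar y=\sum_t\lambda_ty_t=\bar w-\frac12\bar r$. Taking $z=\bar w\in D$ in (3.3), we get

$$\eta:=\sum_t\lambda_t\langle r_t,y_t-\bar y\rangle\le2\gamma^2+\tfrac12\|\bar r\|^2.\tag{3.6}$$

For any $v\in H$, averaging the inequality of Lemma 2.1 (2) gives

$$0\le\sum_t\lambda_t\langle r(v)-r_t,y(v)-y_t\rangle=\langle r(v)-\bar r,y(v)-\bar y\rangle+\eta.\tag{3.7}$$

The mapping $U=S+\bar r$ is nonexpansive. By induction, (3.4) is the recursion $(j+2)v_{j+1}=v_0+(j+1)Uv_j$. With $p_n=v_n-Uv_n=r(v_n)-\bar r$, we have $\bar y-y(v_n)=v_0-v_n+\frac12p_n$. Lemma 2.3 and (3.7) therefore yield

$$\frac{n+1}2\|p_n\|^2\le\langle p_n,\bar y-y(v_n)\rangle\le\eta.$$

By (3.6), $\|p_n\|\le2\gamma/\sqrt n+\|\bar r\|$. Hence $\|r(v_n)\|\le2\|\bar r\|+2\gamma/\sqrt n$, and (3.5) completes the proof. □

With $\rho$ of order $\gamma\sqrt n$, the residual has order $\gamma/\sqrt n$. We next construct cutting rules for this radius, up to a logarithm.

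**Lemma 3.3.** *Let $0<\gamma\le1$, $L=\log_2(400n^2/\gamma)$ and $\rho=\gamma\sqrt{n/L}/200$. If*

$$n\ge2L\sum_{j\ge0}2^j\,d(C,2^j\gamma/96),\tag{3.8}$$

*then $D=C+\rho B$ has an $(n,\gamma)$-cutting rule.*

*Proof.* Suppose not. Call a history $(c_1,e_1,\dots,c_t,e_t)$ *bad* if no way of choosing the remaining centers guarantees that (3.1) has no solution in $D$. The empty history is bad.

After a bad history of length less than $n$, every $c\in D$ has a reply $e$ that keeps the history bad. Associate with $(c,e)$ the affine function $\ell(z)=\langle e,c-z\rangle-\gamma$. Since $\ell(c)=-\gamma$, the weakly open sets $\{\ell<-\gamma/2\}$ cover the weakly compact set $D$. Take a finite subcover and apply Lemma 2.2. We obtain a finitely supported distribution on bad continuations such that

$$\mathbb E\,\ell(z)\le-\gamma/2\qquad\text{for all }z\in D.\tag{3.9}$$

Generate a random bad history as follows. At step $t$, draw two independent continuations $\ell_t^+,\ell_t^-$ from the current distribution, and an independent fair sign $\tau_t$. Continue with $\ell_t=\ell_t^{\tau_t}$, and call the other function $\ell'_t$.

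The final history is bad. So there is $z^*\in D$, depending only on that history, with $\ell_t(z^*)\ge0$ for all $t$. Conditionally on the final history, $\ell'_t$ still has the distribution used at step $t$. Hence $\mathbb E\,\ell'_t(z^*)\le-\gamma/2$ by (3.9).

Let $a$ range over the numbers $2^j\gamma/4$, $j\ge0$, and let $U_a$ be the number of $t$ with $\ell'_t(z^*)\le-a$. Every real $x$ satisfies $-x\le\gamma/4+\sum_aa\,\mathbf 1_{\{x\le-a\}}$. Therefore

$$n\gamma/4\le\sum_aa\,\mathbb EU_a.\tag{3.10}$$

Fix $a$. Apply Lemma 2.5 to $C$ and to $\rho B$, at scale $a/24$ and with $N=2n$, and add predictors from the two families. Since $\rho\le\sqrt n$, Lemma 2.4 shows that the number $M_a$ of these sums satisfies

$$\log_2M_a\le L\big(d(C,a/24)+576\rho^2/a^2\big).$$

Feed them the directions of $\ell_1^+,\ell_1^-,\ell_2^+,\dots$ in this order. Each produces estimates of the numbers $\ell_t^\pm(z^*)$, and one of them has all its errors at most $a/4$.

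Let a predictor *bet* at step $t$ if exactly one of its two estimates is below $-a/2$. It bets that the corresponding function is $\ell'_t$. Its capital starts at $1$, doubles after a correct bet, and becomes $0$ after a wrong one. The bet is independent of $\tau_t$, so the expected final capital is $1$.

The accurate predictor never loses, and it bets at least $U_a$ times. Thus $\mathbb E\,2^{U_a}\le M_a$, and Jensen's inequality gives $\mathbb EU_a\le\log_2M_a$. Since $\sum_a1/a=8/\gamma$, (3.8) and (3.10) give

$$\frac{n\gamma}4\le\frac{L\gamma}4\sum_{j\ge0}2^jd(C,2^j\gamma/96)+\frac{4608L\rho^2}{\gamma}\le\Big(\frac18+\frac{4608}{40000}\Big)n\gamma<\frac{n\gamma}4.$$

This is a contradiction. □

Condition (3.8) is too strong when $s_m(C)$ decays faster than $1/m$. In that range we use centroids.

**Lemma 3.4.** *Let $\sigma>0$ and $\rho=\sigma\sqrt n/6$. Let $K$ be a compact convex set in a finite-dimensional subspace $E$, with $C\subset K+\rho B$ and $\log W(K/\sigma)\le n/16$. Then $C+\rho B$ has an $(n,3\sigma)$-cutting rule.*

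*Proof.* On any finite-dimensional subspace $E'$ containing $E,e_1,\dots,e_t$, let $\mu_t$ be the measure with the log-concave density

$$(2\pi\sigma^2)^{-\dim E'/2}\exp\Big(-\frac{\mathrm{dist}(x,K)^2}{2\sigma^2}-\sum_{i\le t}\Big(1+\frac{\langle e_i,x-c_i\rangle}\sigma\Big)_+\Big).$$

Enlarging $E'$ multiplies $\mu_t$ by a centered Gaussian probability measure. So its mass $Z_t$ and its centroid do not depend on $E'$. Let $c_{t+1}$ be this centroid.

In passing from $\mu_{t-1}$ to $\mu_t$, the density does not increase. On the half-space $\langle e_t,x-c_t\rangle\ge0$ it is multiplied by at most $1/\mathrm e$. Lemma 2.6 (1) gives

$$Z_t\le(1-\mathrm e^{-1}+\mathrm e^{-2})Z_{t-1}\le\mathrm e^{-1/4}Z_{t-1}.$$

Since $Z_0=W(K/\sigma)$, we obtain $\log Z_n\le-3n/16$.

Suppose that $z\in C+\rho B$ satisfies (3.1) with $\gamma=3\sigma$. Choose $E'$ to contain $z$, and let $X=z+\sigma g$ with $g$ standard Gaussian in $E'$. Comparing $X$ with $P_Kz$ gives

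$$\mathbb E\,\mathrm{dist}(X,K)^2\le\mathbb E\|X-z\|^2+4\rho^2.$$

Moreover,

$$\mathbb E\Big(1+\frac{\langle e_i,X-c_i\rangle}\sigma\Big)_+\le\mathbb E(\langle e_i,g\rangle-2)_+\le\frac{\mathbb E\langle e_i,g\rangle^2}8=\frac18.$$

Write $Z_n$ as an expectation with respect to the law of $X$, and apply Jensen's inequality. This gives

$$\log Z_n\ge-\frac{2\rho^2}{\sigma^2}-\frac n8=-\frac n{18}-\frac n8>-\frac{3n}{16},$$

a contradiction. □

**Theorem 3.5.** *Suppose that $s_m(C)\le Am^{-\beta}$ for all $m$, where $\frac12\le\beta<\infty$. For all large $n$ there is an $(n,\gamma)$-cutting rule for $C+\rho B$ with*

$$\gamma\lesssim n^{-\beta}(\log n)^{2\beta},\qquad\rho\gtrsim\gamma\sqrt{n/\log n}.$$

*Consequently, for every $k<1$,*

$$(1-k)\,\mathcal E_n(C,k)\lesssim n^{-\beta-1/2}(\log n)^{2\beta+1/2}.$$

*Proof.* Let $\beta\le1$. We have $d(C,a)\le(A/a)^{1/\beta}$, and $d(C,a)=0$ for $a>1$. So the sum in (3.8) is at most $(96A/\gamma)^{1/\beta}(1+\log_2(96/\gamma))$. Take $\gamma=A'(n^{-1}\log^2n)^\beta$. Then $L\lesssim\log n$, and (3.8) holds for large $n$ if the constant $A'$ is large enough. Lemma 3.3 applies.

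Let $\beta>1$. Put $j=\lfloor\kappa n/\log n\rfloor$ with a small constant $\kappa>0$, and let $\sigma=j^{-\beta}$ and $\rho=\sigma\sqrt n/6$. Apply Lemma 2.7 with $\delta=\rho$, and put $K=(B\cap G)+P_FC$.

The functional $W$ is monotone and is multiplicative on orthogonal sums. Also $W([-R,R])\le1+R$. Enclosing $B\cap G$ in a cube and using Lemma 2.6 (3), we get

$$\log W(K/\sigma)\le j\log(1+1/\sigma)+w(P_FC)/\sigma\lesssim j\log j.$$

For small $\kappa$ this is at most $n/16$, and Lemma 3.4 applies.

The last assertion follows from Theorem 3.2, since $\mathcal E_n$ is nonincreasing in $n$. □

By Lemma 2.4, the hypothesis of Theorem 3.5 always holds with $\beta=\frac12$. It also holds, for a suitable $A$, whenever $\frac12\le\beta<\beta(C)$. Hence

$$\operatorname{ord}\mathcal E_n(C,k)\ge\beta(C)+\tfrac12.\tag{3.11}$$

For self-mappings, this order is compatible with the strong convergence for which hybrid methods were designed.

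**Corollary 3.6.** *Let $T:C\to C$ be a $k$-strict pseudo-contractive mapping with $0\le k<1$, and let $x_0\in C$. One can compute points $x_n\in C$, each from at most $n$ evaluations of $T$, such that $x_n\to P_{\mathrm{Fix}(T)}x_0$ in norm and $\operatorname{ord}(\|x_n-Tx_n\|)\ge\beta(C)+\frac12$.*

*Proof.* The mapping $S=(kI+(1-k)T)P_C:H\to C$ is nonexpansive. Put $\eta_n=\mathcal E_n(C,0)+2^{-n}$ and $t_n=\eta_n\log n$, so that $t_n\to0$. For large $n$, the contraction $S_n=t_nx_0+(1-t_n)S$ has a fixed point $z_n\in C$. By Browder's theorem [4], $z_n\to P_{\mathrm{Fix}(T)}x_0$.

With $n$ evaluations we find $v$ with $\|v-S_nv\|\le\eta_n$. Put $x_n=P_Cv$. Then $\|x_n-z_n\|\le\eta_n/t_n\to0$, and

$$(1-k)\|x_n-Tx_n\|=\|P_Cv-Sv\|\le\|v-Sv\|\le\eta_n+2t_n.$$

Now use (3.11). □

## 4. OPTIMALITY OF THE INERTIAL HYBRID ALGORITHM

The directions in a shattered tree need not be orthogonal to each other or to the points evaluated by a method. We first show that both properties can be arranged at a logarithmic cost in depth.

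**Lemma 4.1.** *Let $C$ $\gamma$-shatter a tree of depth $m$, where $\gamma>0$. Let $\mathcal A\subset\{-1,1\}^m$ satisfy $|\mathcal A|>(6m/\gamma)^{2N}$. One can answer successively given points $w_1,\dots,w_N\in H$ with unit vectors $u_1,\dots,u_N$ so that:*

*(1) $u_t$ depends only on $w_1,\dots,w_t$, and is orthogonal to $w_1,\dots,w_t,u_1,\dots,u_{t-1}$;*

*(2) for some $\tau\in\mathcal A$, $\langle u_t,z_\tau\rangle\ge\gamma/2$ for all $t\le N$.*

*Proof.* Note that $\gamma\le1$ and $N\le m$. We shrink $\mathcal A$ in $N$ rounds. In round $t$, let $V$ be the span of $w_1,\dots,w_t,u_1,\dots,u_{t-1}$. Extend the orthonormal basis of the previous round to a basis of $V$, which takes at most two new vectors.

Put $\eta=\gamma/\sqrt{2N}$. For each new vector $v$, divide $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$. Keep only the $\tau$ for which $\langle v,z_\tau\rangle$ lies in the most populated interval. Since $\dim V\le2N$, the remaining points satisfy

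$$\|P_V(z_\tau-z_{\tau'})\|\le\gamma.\tag{4.1}$$

Suppose that $|\mathcal A|\ge2$ at this point. Descend from the root, always entering the child that carries more elements of $\mathcal A$. In $m$ steps all elements but one are left behind. So at some node both children carry at least $|\mathcal A|/(2m)$ elements. Call these two sets $\mathcal A^+$ and $\mathcal A^-$, and let $e$ be the direction at that node.

For $\tau\in\mathcal A^+$ and $\tau'\in\mathcal A^-$, (1.2) gives $\langle e,z_\tau-z_{\tau'}\rangle\ge2\gamma$. By (4.1), $\langle P_{V^\perp}e,z_\tau-z_{\tau'}\rangle\ge\gamma$. Thus $P_{V^\perp}e\ne0$, and its normalization $u$ satisfies the same inequality.

It follows that either $\langle u,z_\tau\rangle\ge\gamma/2$ throughout $\mathcal A^+$, or $\langle-u,z_\tau\rangle\ge\gamma/2$ throughout $\mathcal A^-$. Accordingly, take $u_t=\pm u$ and replace $\mathcal A$ by $\mathcal A^\pm$.

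Each round divides $|\mathcal A|$ by at most $2m\cdot9/\eta^2\le(6m/\gamma)^2$. Hence $|\mathcal A|>1$ throughout all $N$ rounds. □

**Theorem 4.2.** *Let $\gamma>0$, and suppose that $C\subset B$ $\gamma$-shatters a tree of depth $m>2(n+1)\log_2(6m/\gamma)$. Then, for every $k<1$,*

$$(1-k)\,\mathcal E_n(C,k)\ge\frac\gamma{2\sqrt{n+1}},\qquad\mathcal Q_n(C)\ge\frac\gamma2,\qquad\mathcal M_n(C)\ge\frac\gamma4.$$

*Proof.* By Lemma 2.1 we may take $k=0$. Put $N=n+1$. For orthonormal vectors $u_1,\dots,u_N$ define

$$\xi_t(x)=\frac\gamma2-\langle u_t,x\rangle,\qquad f_0=0,\qquad f_t=\max\{f_{t-1},\xi_t\},$$

$$Sx=x+\sum_{t=1}^N\big(f_t(x)-f_{t-1}(x)\big)u_t.\tag{4.2}$$

Then $\xi_t(Sx)=\min\{f_{t-1}(x),\xi_t(x)\}$. So $S$ is obtained by appending a coordinate $0$ to $(\xi_1,\dots,\xi_N)$, sorting this coordinate successively against each $\xi_t$, and then discarding it. Sorting two numbers is nonexpansive on $\mathbb R^2$. Hence $S$ is nonexpansive. It fixes every point at which all $\xi_t\le0$.

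Given a method, answer its points $w_1,\dots,w_N$, including the output, by Lemma 4.1 with $\mathcal A=\{-1,1\}^m$. For $t\ge i$ we have $\xi_t(w_i)=\gamma/2$. Therefore

$$f_t(w_i)=f_i(w_i)\ge\gamma/2\qquad(t\ge i).\tag{4.3}$$

So $Sw_i$ depends only on $u_1,\dots,u_i$, and it can be returned to the method before the later vectors are chosen. The final mapping $S$ agrees with all these answers. It fixes the point $z_\tau\in C$ of Lemma 4.1 (2).

The coefficients in (4.2) add up to $f_N(x)$. By (4.3) and the Cauchy–Schwarz inequality, $\|w_N-Sw_N\|\ge\gamma/(2\sqrt N)$.

For $\mathcal Q_n$, use instead the mapping $x\mapsto x+f_N(x)u_{t(x)}$, where $t(x)\geq 1$ is the first index with $f_t(x)=f_N(x)$. It moves $x$ to its projection onto the half-space $\{\xi_{t(x)}\le0\}$, which contains all its fixed points. So it is quasi-nonexpansive. By (4.3), its value at $w_i$ depends only on $u_1,\dots,u_i$, and its residual there is at least $\gamma/2$.

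For $\mathcal M_n$, use $f(x)=\max_t\{-\langle u_t,x\rangle-t\gamma/(4N)\}$. Near $w_i$, the terms with $t>i$ are smaller than the $i$th term. So the answer at $w_i$ depends only on $u_1,\dots,u_i$. Finally, $f(w_N)\ge-\gamma/4$ and $f(z_\tau)\le-\gamma/2$. □

We can now prove the main result.

**Theorem 4.3.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space, and let $k<1$. Then*

$$\operatorname{ord}\mathcal E_n(C,k)=\beta(C)+\tfrac12,\qquad\operatorname{ord}\mathcal Q_n(C)=\operatorname{ord}\mathcal M_n(C)=\beta(C).$$

*If moreover $m^{-\beta}\lesssim s_m(C)\lesssim m^{-\beta}$, then for all large $n$,*

$$n^{-\beta-1/2}(\log n)^{-\beta}\lesssim(1-k)\,\mathcal E_n(C,k)\lesssim n^{-\beta-1/2}(\log n)^{2\beta+1/2}.$$

*Proof.* We first show that the orders are at least the stated values. For $\mathcal E_n$ this is (3.11). For the other two, by Theorem 3.5 it suffices to show that an $(n,\gamma)$-cutting rule for $C$ gives $\mathcal Q_n(C)\le2\gamma$ and $\mathcal M_n(C)\le2\gamma$.

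Let $S$ be quasi-nonexpansive with a fixed point $q\in C$. Evaluate $r_t=c_t-Sc_t$, stop if $r_t=0$, and otherwise supply $e_t=r_t/\|r_t\|$. Then $\langle e_t,c_t-q\rangle\ge\frac12\|r_t\|$. Since $q$ cannot satisfy (3.1), some $\|r_t\|<2\gamma$.

For a function $f$, run (3.2) with $D=C$ and with a subgradient at $w_t$ in place of $r_t$. A zero subgradient identifies a minimizer. Otherwise, if $f(w_t)-\min_Cf\ge2\gamma$ for all $t$, then a minimizer satisfies (3.1), as in the proof of Theorem 3.2. So the best $w_t$ has error less than $2\gamma$.

For the reverse inequalities, let $\beta(C)<b<\infty$. For infinitely many $m$, the set $C$ $m^{-b}$-shatters a tree of depth $m$. Theorem 4.2 then applies with $n$ of order $m/\log m$. Hence, for infinitely many $n$,

$$(1-k)\mathcal E_n\gtrsim n^{-1/2}(n\log n)^{-b},\qquad\min\{\mathcal Q_n,\mathcal M_n\}\gtrsim(n\log n)^{-b}.$$

Letting $b$ decrease to $\beta(C)$ proves the identities.

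For the last assertion, the upper bound is Theorem 3.5. The lower bound is Theorem 4.2 with $\gamma=s_m(C)/2$ and $m$ a large multiple of $n\log n$. □

## 5. EXAMPLES

For sufficiently small compact sets, $\beta(C)$ can be read off from the metric entropy. Put

$$\varepsilon_m(C)=\inf\{\delta>0:\mathcal N(C,\delta)\le2^m\},\qquad\alpha(C)=\operatorname{ord}(\varepsilon_m(C)).$$

**Theorem 5.1.** *We always have $\beta(C)\ge\alpha(C)+\frac12$. If $\alpha(C)>\frac12$, then equality holds, and*

$$\operatorname{ord}\mathcal E_n(C,k)=1+\alpha(C).$$

*In that case $1+\alpha(C)$ is also the optimal order for nonexpansive self-mappings of $C$.*

*Proof.* Suppose that $C$ $\gamma$-shatters a tree of depth $2m$ and is covered by $2^m$ balls of radius $\delta$. By Lemma 2.4, each $\tau$ is determined by a ball containing $z_\tau$ together with a set of at most $\delta^2/\gamma^2$ mistakes. Since

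$$\sum_{i\le m/5}\binom{2m}i<2^m,$$

we must have $\delta^2/\gamma^2>m/5$. Thus $s_{2m}(C)\le\varepsilon_m(C)\sqrt{5/m}$, which proves the inequality.

Now let $\alpha=\alpha(C)>\frac12$, so that $\beta(C)>1$. Take $1<\beta<\beta(C)$, and apply Lemma 2.7 with $\delta=j^{1/2-\beta}$. Lemma 2.6 (3) gives $\log\mathcal N(P_FC,\delta)\lesssim j\log^2j$. Also $\log\mathcal N(B\cap G,\delta)\le j\log(3/\delta)$. Hence $\log\mathcal N(C,3\delta)\lesssim j\log^2j$, so $\alpha\ge\beta-\frac12$. This proves the equality.

For a self-mapping $T$, the upper bound follows by applying the algorithm to $TP_C$ and projecting the output onto $C$. For the lower bound, let $\alpha<\infty$ and $\zeta>0$. For infinitely many $m$, the set $C$ shatters a tree of depth $m$ with $\gamma=m^{-\alpha-1/2-\zeta}$. For large $m$, some ball of radius $m^{-\alpha+\zeta}$ contains $z_\tau$ for at least $2^{m/2}$ sequences $\tau$. Let $\mathcal A$ be the set of these sequences, and let $C'$ be the intersection of the ball with $C$.

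Take $N$ of order $m/\log m$, and apply Lemma 4.1 to the points $w_i'=P_{C'}w_i$. With $S$ as in (4.2), put $T=P_{C'}SP_{C'}$. As before, the answers are consistent. Let $z=z_\tau$ be the point in Lemma 4.1 (2). Since $\xi_t=f_t$ whenever $f_t>f_{t-1}$, expanding the square gives

$$\|x-z\|^2-\|Sx-z\|^2\ge\sum_t\big(f_t(x)^2-f_{t-1}(x)^2\big)=f_N(x)^2.$$

Take $x=w_N'$. Since $\|Tw_N-z\|\le\|Sw_N'-z\|$, (4.3) gives

$$\|w_N-Tw_N\|\ge\|w_N'-Tw_N\|\ge\frac{\gamma^2}{8\,\mathrm{diam}\,C'}\ge\frac{m^{-1-\alpha-3\zeta}}{16}.$$

Since $\zeta$ is arbitrary, the proof is complete. □

**Example 5.2.** Let $H=L^2[0,1]$. The nondecreasing functions with values in $[0,1]$ form a set with $\alpha=1$ [10]. The convex functions with values in $[0,1]$ form a set with $\alpha=2$ [11]. The optimal orders on these sets are therefore $2$ and $3$. Halpern's iteration guarantees order $1$ on both.

**Example 5.3.** Let $H=\ell_2$ and $a>\frac12$. The sets $\{z:\sum_ii^{2a}z_i^2\le1\}$ and $\{z:\sum_ii^a|z_i|\le1\}$ both have Kolmogorov widths of order $m^{-a}$. Their entropy numbers have orders $a$ and $a+\frac12$ [7]. So the optimal orders are $1+a$ and $\frac32+a$. In particular, the quality of approximation by subspaces does not determine the answer.

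**Example 5.4** (cf. [6, Theorem 8])**.** Let $C=\{z\in\ell_2:\sum_i|z_i|^p\le1\}$ with $1\le p\le2$. This set is not compact, so $\alpha(C)=0$. We show that $\beta(C)=1/p$. The optimal order is then $\frac12+\frac1p$.

The cube $[-m^{-1/p},m^{-1/p}]^m\subset C$ gives $s_m(C)\ge m^{-1/p}$. Conversely, let $C$ $\gamma$-shatter a tree of depth $m$, and put $h=\gamma^{-p}$. At most $h$ coordinates of $z_\tau$ exceed $\gamma$ in absolute value. Call them large. The remaining part of $z_\tau$ has squared norm at most $\gamma^{2-p}$.

Along $\tau$, call a coordinate $i$ active from the first time that $|e_t(i)|\ge\gamma/(4h)$. At most $16mh^2/\gamma^2$ coordinates become active, and we number them in order of activation. Record the numbers of the large active coordinates, together with their values to accuracy $\gamma/(4h)$. This record predicts the contribution of the large coordinates to $\langle e_t,z_\tau\rangle$ within $\gamma/2$.

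Subtract these predictions from the $b_t$, and apply Lemma 2.4 with margin $\gamma/2$. The record and at most $4h$ mistakes then determine $\tau$. Hence $m\lesssim\gamma^{-p}\log(2m/\gamma)$, and so $s_m(C)\lesssim(m^{-1}\log m)^{1/p}$.

## 6. CONCLUSIONS

We determined the best polynomial order of the residual for $k$-strict pseudo-contractive mappings of $H$ with a fixed point in an arbitrary bounded closed convex set $C$. It equals $\beta(C)+\frac12$, and it is attained by the hybrid stage (3.2) followed by the inertial stage (3.4). Quasi-nonexpansive fixed point problems and Lipschitz convex minimization on the same set have optimal order $\beta(C)$.

The results concern deterministic methods and count evaluations only. The cutting rule of Lemma 3.3 is not constructive, and we make no claim about arithmetic cost. We have not determined the logarithmic factors, nor the exact behaviour when $s_m(C)$ does not follow a power law. For self-mappings of $C$, the upper bound holds for every $C$ when $0\le k<1$. The matching lower bound for self-mappings is proved here only for nonexpansive mappings on sets with $\alpha(C)>\frac12$.
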